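# LIMITS OF ADAPTIVE ORDINAL OPTIMIZATION WITH HEAVY TAILS AND A KNOWN INDIFFERENCE ZONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how small the worst-case probability of false selection can be when the best of $k$ heavy-tailed systems is chosen from $n$ samples and leads the others by at least a known amount $\delta$. Both the allocation and the selection rule are unrestricted. The noise has either known densities with polynomial-like tails or known moment bounds. As $n$ and $\delta$ both grow, the optimal probability is $\delta^{-(r+o(1))n}$, where $r$ is an explicit function of the tail indices. Every static allocation has a strictly smaller coefficient.

For two $t$-distributed systems with common, known degrees of freedom, we determine exactly for which $\delta$ a static allocation has the optimal exponential rate. We find the optimal adaptive rate on a range of $\delta$ that extends beyond these values, and up to a vanishing additive error as $\delta\to\infty$.

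## 1 INTRODUCTION

Consider $k\ge2$ independent systems, where system $i$ produces i.i.d. samples distributed as $\mu_i+Z^{(i)}$ with $\mathbb EZ^{(i)}=0$. The system with the smallest mean is sought. The vector $\mu$ is unknown, except that for a given $\delta>0$ it lies in one of the sets

$$\Theta_i=\{\mu\in\mathbb R^k:\mu_j\ge\mu_i+\delta\text{ for all }j\ne i\}.$$

A *procedure* draws at most $n$ samples, choosing each system in the light of earlier observations, and then names a system. It may randomize. It is *static* if its sample sizes are fixed in advance. Writing $FS$ for false selection, we are interested in

$$p_n(\delta)=\inf_{\text{procedures}}\ \sup_{\text{instances}}\ \mathbb P\{FS\},$$

and in the same infimum over static procedures, denoted $p_n^s(\delta)$. An instance consists of the means and any noise distributions that the model leaves unknown.

Broadie, Han and Zeevi (2007) analyzed selection by sample averages under regularly varying tails with indices $\nu_i$. They found that all fixed positive sampling fractions give $\mathbb P\{FS\}=n^{1-\min_i\nu_i+o(1)}$. On this scale, only the heaviest tail matters and the allocation does not. They suggested that finer tail information or non-static policies might help, and experimented with $t$-distributions whose degrees of freedom are known.

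This paper establishes limits on such improvements when the selection rule may also change, and gives procedures that reach them. For large $\delta$ the optimal rate is determined by the tail indices alone, but it can involve all of them, and it requires adaptive sampling (Theorem 1). For two $t$-distributed systems of the same shape, we obtain finer results, including exact rates at fixed $\delta$ (Theorems 2 and 3).

## 2 REVIEW OF RESULTS ON ACHIEVABLE RATES

### 2.1 ESTIMATOR-BASED APPROACHES

Glynn and Juneja (2004) optimized the exponential rate of sample averages under light tails. Blanchet, Liu and Zwart (2008) obtained sharp asymptotics and optimal static allocations under heavy tails.

Exponential decay under heavy tails is not itself new. Truncation achieves it when moment bounds are known (Glynn and Juneja 2018, Yu et al. 2018), while some prior restriction is necessary (Kagrecha, Nair and Jagannathan 2022). These results do not identify the optimal fixed-budget exponent. Agrawal, Juneja and Glynn (2020) give sharp results for a different criterion, the expected sample size at fixed confidence.

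### 2.2 TESTING-BASED APPROACHES

Adaptivity does not improve the exponent for two simple hypotheses (Hayashi 2009). For finitely many hypotheses, Nitinawarat, Atia and Veeravalli (2013) found the static exponent and showed that adaptivity can help. Theorem 2(a) and the first bound in Theorem 2(b) are versions of these known arguments.

Komiyama, Tsuchiya and Honda (2022) characterize adaptive minimax exponents as limits of variational problems. For finitely many simple hypotheses, Vijayan (2025) expresses the exponent as the value of a differential game and improves on static designs by Blackwell approachability. These characterizations are implicit. Explicit answers for two systems favor equal allocation: it is optimal for Gaussians with a common known variance (Kaufmann, Cappé and Garivier 2014), and it cannot be uniformly improved for Bernoulli systems (Wang, Ariu and Proutiere 2024).

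To our knowledge, the adaptive rates below are new. Their proofs borrow the viewpoint of feedback coding and searching with lies (Berlekamp 1964, Pelc 2002), with outliers in the role of lies.

## 3 SELECTING THE BEST SYSTEM WITH UNRESTRICTED PROCEDURES

We consider two kinds of tail information.

**Definition 1.** *Let $\nu_1,\dots,\nu_k>1$ be known.*

- *In the **density model**, $Z^{(i)}$ has a known, continuous, positive density $f^{(i)}$ with $\log f^{(i)}(z)\sim-(\nu_i+1)\log|z|$ as $|z|\to\infty$. We put $a_i=\nu_i+1$.*
- *In the **moment model**, $Z^{(i)}$ has any mean-zero distribution with $\mathbb E|Z^{(i)}|^{\nu_i}\le1$. We put $a_i=\nu_i$.*

The density model covers continuous positive densities whose two tails are regularly varying with index $-\nu_i-1$, including the $t$-distributions.

### 3.1 MAIN THEORETICAL RESULT

Label the systems from heaviest to lightest tail, so that $a_1\le\dots\le a_k$. Define

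$$\frac1r=\max_{1\le i\le k}\Big\{\sum_{j\le i}\frac1{a_j}+\frac1{a_i}\Big\},\qquad \frac1{r^s}=2\sum_{j=1}^k\frac1{a_j}.\tag{1}$$

**Theorem 1.** *In both models,*

$$\log p_n(\delta)\sim-r\,n\log\delta,\qquad \log p_n^s(\delta)\sim-r^s\,n\log\delta\qquad\text{as }\min(n,\delta)\to\infty.$$

*The two sides of each relation differ by $O(n+\log\delta)$ in the moment model. The same holds in the density model if each $(1+|z|)^{a_i}f^{(i)}(z)$ is bounded away from zero and infinity.*

*Proof.* See Appendix. □

From (1), $r^s<r<2r^s$. If all $a_i$ equal $a$, then $r=a/(k+1)$ and $r^s=a/(2k)$. A sufficiently light system costs an adaptive procedure nothing: for $k=2$ and $a_2\ge2a_1$, we have $r=a_1/2$.

The optimal procedure locates one mean at a time. Given samples $X_1,\dots,X_N$ of system $i$, an integer $u$ is *accepted at level $L$* under the following condition.

- In the moment model, at least $L/a_i$ samples satisfy $|X_j-u|<\delta/6$.
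- In the density model, $\ell(u)-\ell(v)\ge2L-a_iN$ for all integers $v$ with $|v-u|\ge\delta/3$, where $\ell(u)=-a_i\sum_j\log_\delta(1+|X_j-u|)$.

The second condition is a triangular boundary in the sense of Anderson (1960).

**The Carry-Over Algorithm**

**Step 0.** Set $i=1$ and $L_1=r(n-k)$.

**Step 1.** Sample system $i$ up to the first $N_i\ge1$ at which some integer is accepted at level $L_i$, or $a_iN_i\ge2L_i$. Let $\hat\mu_i$ be an accepted integer, or zero if there is none.

**Step 2.** Set $d_i=\max\{0,a_i(N_i-1)-L_i\}$ and $L_{i+1}=L_i-d_i$.

**Step 3.** If $i<k$, increase $i$ and return to Step 1. Otherwise select a system with the smallest $\hat\mu_i$.

A long run on one system is itself a rare event, with probability at most of order $\delta^{-d_i}$ on the scale of Theorem 1. Later systems can then be tested less stringently, which saves the samples that the long run consumed. The algorithm uses only $n$, $\delta$ and the $a_i$. For densities without exact power tails, it is run with slightly smaller $a_i$.

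### 3.2 FINER RESULTS FOR TWO SYSTEMS

Now let $k=2$, and let both noises have the $t$-density $f$ with known degrees of freedom $\nu>1$. Write $f_u(z)=f(z-u)$ and

$$B(x)=-\log\int f_0^{1/2}f_x^{1/2},\qquad K(x)=-\log\int f_0^{2/3}f_x^{1/3},$$

$$G(\delta)=\min_{0\le t\le\delta}\frac{B(\delta+t)+B(\delta-t)}2\le B(\delta).$$

Let $\underline E(\delta)$ and $\overline E(\delta)$ be the lower and upper limits of $-n^{-1}\log p_n(\delta)$ as $n\to\infty$.

**Theorem 2.** *For these two systems the following hold.*

*(a) For every $\delta>0$, $\log p_n^s(\delta)\sim-G(\delta)n$, and equal allocation attains this rate.*

*(b) For every $\delta>0$, $\overline E(\delta)\le B(\delta)$. If $G(\delta)<B(\delta)$, then $\underline E(\delta)>G(\delta)$. Hence a static procedure is rate-optimal exactly on $S=\{\delta>0:G(\delta)=B(\delta)\}$.*

*(c) The set $S$ is nonempty and bounded, and $\log p_n(\delta)\sim-B(\delta)n$ for all $\delta$ in an open set containing $S$.*

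**Theorem 3.** *For the same systems, $\overline E(\delta)\le K(2\delta)$ for every $\delta>0$, and $\underline E(\delta)\ge K(2\delta)-o(1)$ as $\delta\to\infty$.*

*Proofs.* See Appendix. □

Reversing the ranking requires moving the two means by a total of at least $2\delta$. Heavy tails make $B$ nonconvex, so an uneven split can be the hardest case for a static procedure. An adaptive procedure can infer the split from the shape of the data and respond to it. On an interval to the right of $\max S$, this removes the entire static loss.

The weights $2/3$ and $1/3$ in Theorem 3 also occur in Berlekamp's zero-rate feedback exponent for the binary symmetric channel.

**Example: Three degrees of freedom.** Here $\sqrt f$ is proportional to a Cauchy density, so $B(x)=\log(1+x^2/12)$. With $u=\delta/\sqrt{12}$ and $s=t/\sqrt{12}$,

$$B(\delta+t)+B(\delta-t)=\log\big[(s^2+1-u^2)^2+4u^2\big].$$

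Thus $S=(0,2\sqrt3]$, and $G(\delta)=\log(\delta/\sqrt3)$ beyond this interval. Adaptivity improves the exponent **if and only if $\delta>2\sqrt3$**. Moreover, there is a $\delta_1>2\sqrt3$ such that

$$p_n(\delta)=(1+\delta^2/12)^{-n+o(n)}\qquad\text{for }0<\delta<\delta_1.$$

For large $\delta$, Theorem 3 and (4) below show that all limit points of $p_n(\delta)^{1/n}$ are $(\gamma+o(1))\delta^{-4/3}$, where

$$\gamma=\frac{2}{\sqrt\pi}\Big(\frac34\Big)^{2/3}\frac{\Gamma(5/6)}{\Gamma(4/3)}\approx1.177.$$

The corresponding static limit is $\sqrt3/\delta$.

## 4 NUMERICAL RESULTS

The values in this section are evaluations of the formulas, not simulation estimates. Table 1 uses tail indices from the experiments of Broadie, Han and Zeevi (2007). The proof of Theorem 1 shows that equal allocation, with the best selection rule, has coefficient $a_1/(2k)$.

Table 1: Coefficient of $-n\log\delta$ for $t$-distributed systems.

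| Degrees of freedom | Equal allocation | Best static | Best adaptive |
|---|---|---|---|
| (3, 3) | 1.000 | 1.000 | 1.333 |
| (3, 5) | 1.000 | 1.200 | 1.714 |
| (3, 3, 3, 3, 3) | 0.400 | 0.400 | 0.667 |
| (3, 4, 5, 6, 7) | 0.400 | 0.565 | 0.991 |

Figure 3(a) of that paper has two systems with $\nu=3$ and a gap of 3, where sample averages give order $n^{-2}$. For $\delta=3$, Theorem 2 gives the optimal worst-case probability as $(4/7)^{n+o(n)}$. Equal allocation with a likelihood-based selection rule attains it.

## 5 CONCLUSIONS

With known tail information and a large indifference zone, the best achievable rate is given by (1), and no static procedure attains it. For two $t$-distributed systems of the same shape, the condition $G=B$ determines exactly when static allocation suffices.

We have not determined the exact adaptive exponent at intermediate $\delta$, or at fixed $\delta$ for $k\ge3$. The endpoint $\delta_1$ is not explicit. The procedures behind Theorems 2 and 3 use very large grids and are not intended as practical implementations.

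## A APPENDIX

The positive constants $c$ and $C$ may change from line to line. In lower bounds on $\mathbb P\{FS\}$, we bound a sum of error probabilities over finitely many fixed instances. It therefore suffices to treat deterministic procedures, which we may assume take exactly $n$ samples.

### Proof of Theorem 1

Take $n$ and $\delta$ large. Constants in this proof depend on neither.

In the density model, for every small $\epsilon>0$ there are constants such that

$$c(1+|z|)^{-a_i-\epsilon}\le f^{(i)}(z)\le C(1+|z|)^{-a_i+\epsilon}.$$

Our lower bounds use only the left inequality, and our upper bounds use only the right one. Since (1) is continuous in the $a_i$, it suffices to prove the $O(n+\log\delta)$ estimates with $\epsilon=0$.

**Step 1: Lower bound.** Put $y_i=2i\delta$, $y_1'=2(k+1)\delta$, and $y_i'=0$ for $i\ge2$. In instance 0, system $i$ has center $y_i$. Instance $j\in\{1,\dots,k\}$ moves the center of system $j$ to $y_j'$.

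In the density model the centers are the means. In the moment model, system $i$ takes the two values $y_i$ and $y_i'$, with probability $c\delta^{-a_i}$ on the one that is not its center. For small $c$ the moment bound holds and each mean is within $\delta/2$ of its center. All $k+1$ instances are thus admissible, and system 1 is best only in instance 0.

Each time system $i$ is sampled, an adversary announces $y_i$ or $y_i'$ as a function of the past. Let $A$ be the set of paths on which every sample equals the announcement (moment model) or lies within $1/2$ of it (density model). Its counting or Lebesgue measure, respectively, is one. On $A$, instance $j$ has likelihood at least $c^n\delta^{-W_j}$, where $W_j$ sums $a_i$ over the announcements that disagree with its centers.

Let $h$ attain the maximum in (1), and put $L=rn$. Give each system $i\le h$ a quota of $\lceil L/a_i\rceil$ samples. The adversary follows instance 0 until all quotas are filled. If system $j$ fills its quota last, the adversary follows instance $j$ from then on.

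If this switch occurs, then $W_j=a_j\lceil L/a_j\rceil\le L+a_k$. The number of remaining samples is at most

$$n-\sum_{i\le h}L/a_i=L/a_h\le L/a_j,$$

so $W_0\le L$. If no switch occurs, then $W_0=0$, and $W_j\le L$ for any $j$ whose quota is unfilled.

The selection cannot be correct for both instance 0 and instance $j$. Integrating over $A$ gives

$$\sum_{j=0}^k\mathbb P_j\{FS\}\ge c^n\delta^{-rn-a_k}.$$

**Step 2: The acceptance tests.** Fix $i$, $N\ge1$ and $L\ge0$, and put $u=\lfloor\mu_i\rfloor$. Call an integer $v$ *far* if $|v-u|\ge\delta/3$. We claim that

$$\mathbb P\{\text{a far integer is accepted}\}\le C^N\delta^{1-L},\tag2$$

$$\mathbb P\{u\text{ is not accepted}\}\le C^N\delta^{1+L-a_iN}.\tag3$$

In the moment model, a sample is at least $\delta/6$ from $u$ with probability at most $C\delta^{-a_i}$. The two events require at least $L/a_i$ and $N-L/a_i$ such samples, respectively. A union bound over subsets of the samples proves both claims.

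In the density model, the joint density is at most $C^N\delta^{\ell(u)}$. On $\{\ell(v)\ge\ell(u)+b\}$, this is at most $C^N\delta^{(\ell(u)+\ell(v)-b)/2}$. Since $a_i/2>1$, splitting the line at $(u+v)/2$ gives

$$\int\big[(1+|z-u|)(1+|z-v|)\big]^{-a_i/2}dz\le C|u-v|^{-a_i/2}.$$

Summing over far $v$ yields

$$\mathbb P\{\ell(v)\ge\ell(u)+b\text{ for some far }v\}\le C^N\delta^{1-b/2-a_iN/2}.$$

The choices $b=\pm(2L-a_iN)$ give (2) and (3).

**Step 3: The carry-over algorithm.** The stopping rule ensures $0\le d_i\le L_i$ and $N_i-1\le(L_i+d_i)/a_i$. Using $L_i=L_{k+1}+\sum_{j\ge i}d_j$,

$$\sum_i(N_i-1)\le\sum_jd_j\Big(\sum_{i\le j}\frac1{a_i}+\frac1{a_j}\Big)+L_{k+1}\sum_i\frac1{a_i}\le\frac{L_1}r=n-k.$$

Hence the budget is respected on every path.

Condition on the earlier systems. If $N_i=N$ and the resulting $d_i$ is positive, then $u$ was not accepted after $N-1$ samples. By (3),

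$$\mathbb P\{N_i=N\}\le C^N\delta^{1-d_i}.$$

This bound is trivial when $d_i=0$.

If $N_i=N$ and $\hat\mu_i$ is far, then either a far integer was accepted, or $u$ was not accepted and $a_iN\ge2L_i$. By (2) and (3), this has probability at most $C^N\delta^{1-L_i}$.

A false selection requires some $\hat\mu_i$ to be far. Multiply the preceding bounds for fixed $N_1,\dots,N_i$, and use $\sum_{j<i}d_j+L_i=L_1$. Summing over $i$ and the sample sizes gives

$$\mathbb P\{FS\}\le kn^kC^n\delta^{k-r(n-k)},$$

which matches Step 1.

**Step 4: Static procedures.** For fixed sample sizes, put $L=\frac12\min_ia_iN_i$, with the minimum attained at $j$. Let the adversary announce $y_j'$ for $\lfloor N_j/2\rfloor$ samples of system $j$ and follow instance 0 otherwise. Then $W_0,W_j\le L+a_k$, so the worst-case error is at least $c^n\delta^{-L-a_k}$.

Conversely, if all $N_i\ge1$, testing each system at level $L$ gives error at most $C^n\delta^{1-L}$ by (2) and (3). Always $L\le r^sn$, while $N_i=\lceil2r^s(n-k)/a_i\rceil$ is feasible and gives $L\ge r^s(n-k)$. □

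### Proof of Theorem 2

Constants may now depend on $\delta$ unless stated otherwise. Put $a=\nu+1$. The function $\log f$ is Lipschitz, and $|\log f_u-\log f_v|\le C\log(2+|u-v|)$.

Both $B$ and $K$ are even and nondecreasing on $[0,\infty)$, because convolution preserves symmetric unimodality. The function $h=\sqrt f$ is integrable with bounded derivatives, so $B$ is smooth, and $B''(0)=\int(h')^2>0$. Also $B'(x)>0$ for $x>0$, since

$$(h*h)'(x)=\int_0^\infty h'(z)\,[h(x-z)-h(x+z)]\,dz<0.$$

As $x\to\infty$,

$$B(x)=\tfrac a2\log x+O(1),\qquad e^{-K(x)}\sim f(x)^{1/3}\int f^{2/3}.\tag4$$

The first relation follows by splitting the integral at $x/2$. For the second, use dominated convergence on $|z-x|\ge x/2$. The rest contributes $O(x^{(1-2a)/3})=o(x^{-a/3})$.

Write $g_{u,v}=e^{B(u-v)}\sqrt{f_uf_v}$. This is a density symmetric about $(u+v)/2$.

**Step 1: Two-point bounds.** Take $\mu=(0,\delta)$ and $\mu'=(\delta+t,t)$ with $0\le t\le\delta$. Under $\mathbb Q$, let system $i$ have density $g_{\mu_i,\mu_i'}$. The likelihood ratios of the two instances relative to $\mathbb Q$ are $e^{-D\pm Y}$, where

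$$D=N_1B(\delta+t)+N_2B(\delta-t)$$

and $Y$ is half their log-likelihood ratio. By symmetry, $Y$ is a sum of bounded martingale differences under $\mathbb Q$. By Jensen's inequality, the two error probabilities sum to at least

$$\mathbb E_{\mathbb Q}e^{-D-|Y|}\ge e^{-\mathbb E_{\mathbb Q}D-C\sqrt n}.$$

Taking $t=0$ gives $\overline E\le B$. For a static procedure we may assume $N_1\le N_2$. The $t$ that attains $G$ then gives $D\le nG(\delta)$.

**Step 2: Reduction to a grid.** Take $n_0=\lceil n^{7/8}\rceil$ initial samples from each system, and put $M=\exp(n^{1/4})$. A sample median misses its mean by more than $M$ with probability at most

$$2^{n_0}(CM^{-\nu})^{n_0/2}\le e^{-cn^{9/8}}.$$

This is negligible, so condition on initial samples for which neither median misses.

Let $U_i$ consist of the multiples of $\delta/n$ within $M+\delta$ of the $i$th median. Put $\Gamma_i=(U_1\times U_2)\cap\Theta_i$. These sets have at most $e^{O(n^{1/4})}$ points. Rounding $\mu\in\Theta_i$ down gives a point $\theta\in\Gamma_i$. Rounding changes the likelihood $\Lambda$ of the remaining $n'=n-2n_0$ samples by a bounded factor, so we may treat $\theta$ as the true mean vector.

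If one $\Gamma_i$ is empty, select the other system. Otherwise, select according to a maximizer of $\Lambda$ over $\Gamma_1\cup\Gamma_2$. On $FS$, some $\theta'$ in the opposite set satisfies

$$\Lambda(\theta)\le\Lambda(\theta').\tag5$$

For any pair from opposite sets, the shifts $x_i=|\theta_i-\theta_i'|$ satisfy $x_1+x_2\ge2\delta$.

Under equal allocation, (5) has probability at most $\int\sqrt{\Lambda(\theta)\Lambda(\theta')}\le Ce^{-n'G(\delta)}$. A union bound over $\theta'$ completes (a).

For adaptive allocations, denote the remaining samples by $X_1,\dots,X_{n'}$. Suppose each function $w_j\ge0$ is determined by the samples before $X_j$, and $\int w_j\le\rho_j$ for constants $\rho_j$. Integrating out the samples from last to first gives

$$\mathbb P_\theta\Big\{\Lambda(\theta)\le e^b\prod_jw_j(X_j)\Big\}\le e^b\prod_j\rho_j.\tag6$$

**Step 3: The density $g$ reveals the shift.** Fix $0<\delta_-<\delta_+$, and write $g^{m,x}=g_{m-x/2,m+x/2}$. We claim that

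$$\|g^{0,x}-g^{m,y}\|_1\ge c\min\{y-x,1\}\tag7$$

for all real $m$ and all $0\le x<y$ with $x\le\delta_+$ and $y\ge\delta_-$.

If not, there is a sequence $(m_j,x_j,y_j)$ along which the left side divided by $\min\{y_j-x_j,1\}$ tends to zero. Pass to a subsequence with $x_j\to x$. Then $g^{m_j,y_j}\to g^{0,x}$ in $L^1$, and comparing medians gives $m_j\to0$. The $y_j$ are bounded, since otherwise (4) would make a subsequence of these densities tend to zero pointwise. We may thus assume $y_j\to y$, with $g^{0,y}=g^{0,x}$.

Now $g^{0,x}$ is proportional to $A_x^{-a/4}$, where

$$A_x(z)=\big(\nu+(z-x/2)^2\big)\big(\nu+(z+x/2)^2\big).$$

This monic polynomial determines $x\ge0$, so $x=y>0$.

Divide $g^{m_j,y_j}-g^{0,x_j}$ by $|m_j|+y_j-x_j$ and pass to a further subsequence. By Fatou's lemma, a nontrivial linear combination of $\partial_mg$ and $\partial_xg$ at $(0,x)$ vanishes identically. The first derivative is odd and nonzero. The second is even, and it is nonzero because $\partial_xA_x/A_x$ is positive at $z=0$ and tends to zero at infinity. This contradiction proves (7).

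**Step 4: A one-sample inequality.** For $\delta\in[\delta_-,\delta_+]$, define

$$\beta(t)=\frac{B(\delta+t)+B(\delta-t)}2,\qquad \chi(x)=\frac{B(\bar x)-B(2\delta-\bar x)}2,\quad\bar x=\min\{x,2\delta\}.$$

We claim there is a $\kappa>0$, uniform over this interval, with the following property. Let $(u,v)$ be any finitely supported random pair with $\mathbb E\chi(|u-v|)\ge0$. Then $w=\exp(\frac12\mathbb E\log(f_uf_v))$ satisfies

$$J:=-\log\int w\ \ge\ H(\delta):=\min_{0\le t\le\delta}\{\beta(t)+\kappa t^2\}.\tag8$$

Put $q=e^Jw$, and let KL denote relative entropy. Integrate the identity $\log q=J-\mathbb EB(u-v)+\mathbb E\log g_{u,v}$ against $q$. Pinsker's inequality gives

$$J=\mathbb E\big[B(u-v)+\mathrm{KL}(q\|g_{u,v})\big]\ge\mathbb E\big[B(u-v)+\tfrac12\|q-g_{u,v}\|_1^2\big].\tag9$$

Match the negative contributions to $\mathbb E\chi$ with positive ones. This writes the law of $(u,v)$ as a mixture of point masses with $\chi\ge0$ and two-point laws on which $\chi$ has opposite signs and mean zero. Keeping $q$ fixed, it suffices to bound the right side of (9) on each component.

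A point mass contributes at least $B(\delta)\ge H(\delta)$. A two-point law has shifts $x<\delta<y$ with weights $p$ and $1-p$. Put $s=\delta-x$ and $t=\bar y-\delta$. Because $\chi$ has mean zero, the $B$ terms contribute at least $p\beta(s)+(1-p)\beta(t)$.

By the triangle inequality, Cauchy–Schwarz and (7), the norm terms contribute at least $c\,p(1-p)(s+t)^2$. The ratios $-\chi(x)/s$ and $\chi(y)/t$ are uniformly bounded away from zero and infinity, since $B$ is smooth and $B'>0$ on $(0,\infty)$. Therefore

$$\begin{aligned}
p(1-p)(s+t)^2&\ge c\,p(1-p)\big(\chi(y)-\chi(x)\big)^2\\
&=c\big[p\chi(x)^2+(1-p)\chi(y)^2\big]\ \ge\ c'\big[ps^2+(1-p)t^2\big].
\end{aligned}$$

Adding the two contributions proves (8).

**Step 5: The allocation.** We use exponential weights (Cesa-Bianchi and Lugosi 2006), in the spirit of the approachability method of Vijayan (2025). Put $\eta=n^{-5/8}$. Before sample $j$, let $\pi_j$ be the distribution on $\Gamma_1\times\Gamma_2$ that weights each pair by the product of its two current likelihoods, raised to the power $\eta/2$.

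Sample a system $i$ with $\mathbb E_{\pi_j}\chi(x_i)\ge0$. One exists because $x_1+x_2\ge2\delta$ implies $\chi(x_1)+\chi(x_2)\ge0$.

For a pair $\omega$ whose $i$th coordinates are $u$ and $v$, put $\xi_j(\omega)=\frac12\log[f_u(X_j)f_v(X_j)]$. Its range over $\omega$ is at most $R=O(n^{1/4})$. Let $V_j=\sum_\omega\exp(\eta\sum_{l\le j}\xi_l(\omega))$. Hoeffding's lemma gives

$$\log(V_j/V_{j-1})\le\eta\,\mathbb E_{\pi_j}\xi_j+\eta^2R^2/8.$$

Summing over $j$ and using $\log V_0=O(n^{1/4})$, we obtain on every path

$$\max_\omega\sum_j\xi_j(\omega)\le\sum_j\mathbb E_{\pi_j}\xi_j+O(n^{7/8}).$$

On $FS$, the left side is at least $\log\Lambda(\theta)$ by (5). On the right, $\mathbb E_{\pi_j}\xi_j=\log w_j(X_j)$, where $\int w_j\le e^{-H(\delta)}$ by (8). Thus (6) yields $\underline E(\delta)\ge H(\delta)$.

**Step 6: Consequences.** Suppose $G(\delta)<B(\delta)$. A minimizer $t$ in (8) gives $H=B$ if $t=0$, and $H\ge G+\kappa t^2$ otherwise. In either case $H>G$, which completes (b).

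The set $S$ contains all small $\delta$, because $B$ is convex near zero. It is bounded, because (4) gives $G(\delta)\le B(2\delta)/2<B(\delta)$ for large $\delta$. Finally,

$$\beta(t)-B(\delta)=t^2\Phi(\delta,t/\delta),\qquad \Phi(\delta,\tau)=\tfrac12\int_{-1}^1(1-|z|)B''(\delta+z\tau\delta)\,dz.$$

For $\delta_0\in S$, the function $\Phi(\delta_0,\cdot)$ is nonnegative on $[0,1]$. Choose $\delta_-<\delta_0<\delta_+$. By uniform continuity, $\Phi(\delta,\cdot)\ge-\kappa$ for all $\delta$ near $\delta_0$. For these $\delta$ we have $H(\delta)=B(\delta)$, which proves (c). □

### Proof of Theorem 3

**Step 1: The bound on $\overline E$.** Use the instances $(0,\delta)$, $(2\delta,\delta)$ and $(0,-\delta)$, numbered 0, 1 and 2. Run the adversary from the proof of Theorem 1 with both quotas equal to $\lceil n/3\rceil$. On every path, the selection is wrong for some instance that disagrees with at most $n/3+1$ announcements.

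When the announcement is $y$ and the sampled system's other possible mean is $y'$, draw the sample from $q=e^{K(2\delta)}f_y^{2/3}f_{y'}^{1/3}$. Call the resulting law $\mathbb Q$. By symmetry, $I_0=\mathrm{KL}(q\|f_y)$ and $I_1=\mathrm{KL}(q\|f_{y'})$ do not depend on the announcement, and

$$\tfrac23I_0+\tfrac13I_1=K(2\delta).$$

Also $I_1\ge I_0$. Indeed, $I_1-I_0$ is the derivative at $2/3$ of $s\mapsto\log\int f_y^sf_{y'}^{1-s}$, which is convex and symmetric about $1/2$.

If instance $j$ disagrees with $D_j$ announcements, then

$$\log\frac{d\mathbb Q}{d\mathbb P_j}=nI_0+(I_1-I_0)D_j+Y_j,$$

where $Y_j$ is a sum of bounded martingale differences under $\mathbb Q$. With $\mathbb Q$-probability at least $1/2$, all three $Y_j$ are at most $C\sqrt n$. It follows that

$$\sum_j\mathbb P_j\{FS\}\ge\tfrac12e^{-nK(2\delta)-C\sqrt n}.$$

**Step 2: The allocation.** Fix $\epsilon\in(0,1/2)$ and put $d=(2-2\epsilon)\delta$. Use the initial samples, grids and selection rule from Step 2 of the preceding proof. Let $U_i^+$ be the grid $U_i$ extended to radius $M+4\delta$, and let $\ell_i$ now denote the current log-likelihood of system $i$, excluding the initial samples.

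Let $\hat u_i$ maximize $\ell_i$ on $U_i$. Let $\hat v_i$ maximize it over the points of $U_i^+$ at distance at least $d$ from $\hat u_i$. Always sample a system with the smaller margin $\Delta_i=\ell_i(\hat u_i)-\ell_i(\hat v_i)$.

We show that on $FS$, $\Lambda(\theta)$ is bounded by a product of one-sample factors. Each has integral at most

$$\rho=e^{-K(d)}+C_\epsilon e^{-B(\epsilon\delta)},$$

except possibly one whose integral is at most 1. Here $C_\epsilon\ge1$ depends only on $\epsilon$ and $\nu$.

**Step 3: The factors.** Take $\theta'$ as in (5). If both shifts are at least $\epsilon\delta$, use $\sqrt{\Lambda(\theta)\Lambda(\theta')}$. Otherwise, by symmetry, assume $x_1\ge d+\epsilon\delta$.

Let $\tau$ be the index of the last sample from system 2, or zero if there is none. Evaluate $\ell_i$, $\hat u_i$ and $\hat v_i$ on the samples before $\tau$. Then $\Delta_2\le\Delta_1$. Label $\{\theta_1,\theta_1'\}=\{u,v\}$ so that $|v-\hat u_1|\ge|u-\hat u_1|$.

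By (5), $\Lambda(\theta)$ is at most the weighted geometric mean of the two likelihoods, with weight $2/3$ on the instance whose first coordinate is $v$. Samples after $\tau$ contribute factors $f_v^{2/3}f_u^{1/3}$, with integral at most $e^{-K(d)}$. Sample $\tau$ contributes a factor with integral at most 1.

The logarithm of the contribution of the earlier samples is at most $\frac23\ell_1(v)+\frac13\ell_1(u)+\ell_2(\hat u_2)$. Since $\Delta_2\le\Delta_1$, this is at most

$$\Big[\tfrac23\ell_2(\hat u_2)+\tfrac13\ell_2(\hat v_2)\Big]+\Big[\tfrac23\ell_1(v)+\tfrac13\ell_1(u)+\tfrac13\ell_1(\hat u_1)-\tfrac13\ell_1(\hat v_1)\Big].\tag{10}$$

The first bracket gives factors with integral at most $e^{-K(d)}$. If $|v-\hat u_1|\ge d$, the second bracket is at most $\frac23\ell_1(\hat u_1)+\frac13\ell_1(\hat v_1)$, and the same bound applies.

Suppose instead that $|v-\hat u_1|<d$. Then $u$, $v$ and $\hat u_1$ are pairwise at least $\epsilon\delta$ apart, and $|v-\hat u_1|\ge(d+\epsilon\delta)/2$. Let $\bar v\in U_1^+$ be the first grid point in the direction of $v$ at distance at least $d$ from $\hat u_1$. For $n\ge2/\epsilon$,

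$$|v-\bar v|\le|v-\hat u_1|-\epsilon\delta/2.$$

Replacing $\hat v_1$ by $\bar v$ can only increase (10). It gives the factors

$$f_v^{2/3}f_u^{1/3}\,(f_{\hat u_1}/f_{\bar v})^{1/3}.$$

On $|z-v|\le\epsilon\delta/4$ the ratio is at most 1, so this region contributes at most $e^{-K(d)}$ to the integral. Elsewhere $|z-\bar v|\le(1+8/\epsilon)|z-v|$, so $f_v/f_{\bar v}$ is bounded in terms of $\epsilon$ and $\nu$. There the factor is at most

$$C_\epsilon(f_uf_vf_{\hat u_1})^{1/3}\le\tfrac13C_\epsilon\Big(\sqrt{f_uf_v}+\sqrt{f_uf_{\hat u_1}}+\sqrt{f_vf_{\hat u_1}}\Big),$$

whose integral is at most $C_\epsilon e^{-B(\epsilon\delta)}$. This proves the claim in Step 2.

**Step 4: Union bound.** Each product above is specified by its case, the index $\tau$, and a bounded number of grid points. There are $e^{o(n)}$ such specifications. Once one is fixed, each factor depends on the past only through the system being sampled. Set the factor to zero if that system is inconsistent with $\tau$.

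Applying (6) to each specification and summing gives $\underline E(\delta)\ge-\log\rho$. By (4),

$$-\log\rho=K(2\delta)+\tfrac a3\log(1-\epsilon)+o(1)\qquad\text{as }\delta\to\infty.$$

Since $\epsilon$ can be arbitrarily small, the theorem follows. □

## B REFERENCES

Agrawal, S., S. Juneja, and P. Glynn. 2020. Optimal δ-correct best-arm selection for heavy-tailed distributions. *Algorithmic Learning Theory*. arXiv:1908.09094.

Anderson, T.W. 1960. A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics* 31: 165-197.

Berlekamp, E.R. 1964. Block coding with noiseless feedback. Ph.D. thesis, Massachusetts Institute of Technology.

Blanchet, J., J. Liu, and B. Zwart. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489-494.

Broadie, M., M. Han, and A. Zeevi. 2007. Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*.

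Cesa-Bianchi, N., and G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577-585.

Glynn, P., and S. Juneja. 2018. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

Hayashi, M. 2009. Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Transactions on Information Theory* 55: 3807-3820.

Kagrecha, A., J. Nair, and K. Jagannathan. 2022. Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Transactions on Information Theory*. arXiv:2008.13629.

Kaufmann, E., O. Cappé, and A. Garivier. 2014. On the complexity of A/B testing. *Conference on Learning Theory*. arXiv:1405.3224.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems* 35.

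Nitinawarat, S., G.K. Atia, and V.V. Veeravalli. 2013. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control* 58: 2451-2464.

Pelc, A. 2002. Searching games with errors: fifty years of coping with liars. *Theoretical Computer Science* 270: 71-109.

Vijayan, S. 2025. Towards minimax optimal algorithms for active simple hypothesis testing. arXiv:2504.19014.

Wang, P.-A., K. Ariu, and A. Proutiere. 2024. On universally optimal algorithms for A/B testing. *International Conference on Machine Learning*. arXiv:2308.12000.

Yu, X., H. Shao, M.R. Lyu, and I. King. 2018. Pure exploration of multi-armed bandits with heavy-tailed payoffs. *Conference on Uncertainty in Artificial Intelligence*.
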